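# Deadline Slack and Constant-Factor Submodular Data Aggregation in Sensor Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much slack an aggregation deadline needs before a constant fraction of the optimal utility can be collected efficiently. The setting is an $n$-node routing tree under 1-hop interference, with a normalized monotone submodular utility given by a value oracle. We show that any fixed relative slack is enough. For every fixed $\epsilon\in(0,1]$, a deterministic polynomial-time algorithm finishes within $(1+\epsilon)D$ time slots and collects an $\Omega(\epsilon^5)$ fraction of the best utility achievable in $D$ slots, whatever the height and degree of the tree. Conversely, polynomially many oracle queries cannot guarantee a fraction better than $O(\epsilon)$, or better than $O(\log\log n/\log n)$ without slack. For integer-valued utilities, we also approximate the minimum delay needed to reach a quota $U\ge2$ within $O(\log U)$, which is optimal unless P = NP.**

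## I. Introduction

A sensor network that must report by a deadline often cannot hear from all of its nodes. Because nearby readings are correlated, the value of a set of readings is naturally modeled by a submodular function. The network must then choose a valuable set whose data can be merged along the routing tree in the time available.

Zheng and Shroff [1] formulated this problem. For in-network aggregation with deadline $D$, their algorithm collects a fraction $1/(\min(h_T,D)+1)$ of the optimal utility within $\rho_TD$ slots. Here $h_T$ is the height of the tree, and $\rho_T$ is a parameter bounded by its maximum degree. Both losses depend on the network, and the extra time does not remove the loss in utility.

In this paper, we study what extra time can buy. *How far must the deadline be stretched before the loss in utility becomes independent of the network?* Experience with cost budgets suggests a pessimistic answer. When the size of the selected subtree is bounded, no constant stretch of that bound permits a constant fraction of the utility, under a standard complexity assumption (Section V-C).

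A deadline turns out to behave differently. Let $OPT(D)$ be the optimal utility for deadline $D$. Our contributions, for normalized monotone submodular utilities given by a value oracle, are as follows.

- For $\epsilon\in(0,1]$, we find a set with delay at most $(1+\epsilon)D$ and utility $\Omega(\epsilon^5)\,OPT(D)$. The algorithm is deterministic and takes time $n^{O(\epsilon^{-1}\log(2/\epsilon))}$ (Proposition IV.2).
- For fixed $\epsilon\in(0,1]$, no randomized algorithm with this delay and at most $\exp(n^{c\epsilon})$ queries can guarantee more than $O(\epsilon)\,OPT(D)$, where $c>0$ is an absolute constant. Without slack, polynomially many queries guarantee only $O(\log\log n/\log n)\,OPT(D)$ (Corollary V.1).
- For integer-valued utilities, we approximate the minimum delay needed to reach a quota $U\ge2$ within $O(\log U)$ in polynomial time. This is optimal up to a constant factor unless P = NP (Corollary IV.1).

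Thus the best fraction achievable in polynomial time with fixed slack $\epsilon$ is $\epsilon^{\Theta(1)}$ as $\epsilon\to0$. We do not determine the exponent, which lies between 1 and 5. The constants are not optimized, and we make no claim of practical efficiency.

Section II reviews earlier work, and Section III gives the model. The algorithm appears in Section IV and the impossibility result in Section V. Section VI concludes. Two technical proofs are deferred to the appendix.

## II. Related Work

For additive utility, deadline constrained aggregation on a tree is solvable by dynamic programming [2]. The choice of the routing tree is studied in [3]. Reversing time turns aggregation into telephone broadcasting, which has been studied for a given tree [4], for general graphs [5], and for a prescribed number of terminals [6].

Recursive greedy is the standard tool for submodular objectives on trees and walks [7], [8], [9]. Its ratio deteriorates with the depth of the recursion. Belgi and Nutov [10] recently obtained polynomial-time ratios of $O(\log n)$ for submodular orienteering and $O(\log^2U)$ for Polymatroid Steiner Tree. These results bound total cost, for which logarithmic losses are unavoidable even on trees [11].

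The closest precedent for our positive result is due to Guo et al. [12]. For group Steiner tree on trees, they amplify branching probabilities in an LP rounding to cover all groups with degree violation $O(\log n)$. Their observation that a local resource can be amplified at every level is also the intuition here. Degree bounds, however, are fixed in advance, whereas the time left to a subtree depends on the choices at all its ancestors. Combining [12] with the conversion from degree and height to broadcast time in [5] gives an $O(\log^2n/\log\log n)$ ratio for the delay of reaching all groups. Corollary IV.1 makes the ratio logarithmic in the number of groups, and applies to every integer-valued utility.

Our algorithm combines recursive greedy with an ascending auction [13]. Auctions with few rounds and with multiplicative increments appear in [14] and [15], and ordering children by subtree size follows [16]. The hard instance combines a layered tree, as in [11], with a hidden set that value queries cannot detect, as in [17], [18]. To our knowledge, the slack-dependent invariant of Section IV and the varying time scales of Section V are new.

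## III. System Model and Problem Formulation

Let $T$ be a tree with node set $V_T$, rooted at the sink $s_0$, and let $n=|V_T|$. In each slot, the active links must form a matching. A node merges the data it has received with its own data into a single packet.

Let $T_v$ consist of $v$ and its descendants. A *$v$-tree* is a subset of $T_v$ that contains $v$ and induces a connected subgraph. A *ranking* of a $v$-tree $S$ gives each node of $S\setminus\{v\}$ a positive integer, with distinct integers for siblings. The *time* of a node is the sum of the ranks on its path from $v$. Let $L(S)$ be the minimum, over all rankings, of the largest time.

For an $s_0$-tree, $L(S)$ is the aggregation delay $L_A(S)$ of [1]. Given a ranking with largest time $D$, let each node $u\neq s_0$ transmit in slot $D+1-\mathrm{time}(u)$. Conversely, some optimal schedule has each node transmit once, after its children [1], and the differences between these slots form a ranking.

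The utility $f:2^{V_T}\to\mathbb R_{\ge0}$ is normalized, nondecreasing and submodular. It is given by a value oracle, and arithmetic on its values takes unit time. Adding ancestors to a set does not increase its delay, so
$$OPT(D)=\max\{f(S): S\text{ is an }s_0\text{-tree},\ L(S)\le D\}.$$
We assume $1\le D<n$, since $L(V_T)<n$.

**Problem 1:** Given $D$ and $\epsilon\ge0$, find an $s_0$-tree $S$ with $L(S)\le(1+\epsilon)D$ for which $f(S)/OPT(D)$ is as large as possible.

Write $z_+=\max(z,0)$. For a utility $g$, write $g(X\mid B)=g(X\cup B)-g(B)$. This is again a normalized monotone submodular function of $X$, and it is nonincreasing in $B$. Consequently,
$$g(X\mid B)\le g(Z\mid B)+g(X\mid Z)\qquad\text{for all }X,B,Z. \tag{III.1}$$

## IV. Data Aggregation with Deadline Slack

In this section, we fix $\epsilon\in(0,1]$ and set
$$k=\lceil5/\epsilon\rceil,\qquad r=1+\tfrac1k,\qquad \tau_0=(1+\tfrac2k)D,$$
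$$\theta=\frac1{8(k+1)},\qquad \sigma=\frac{\theta^2}7,\qquad \delta=\frac{\sigma^2}2,\qquad \lambda=\frac\delta{\tau_0}.$$

The algorithm fills the first ranks at each node greedily and assigns the remaining ranks by an auction. The main challenge is to avoid any loss per level. We do so by making the guarantee for a subtree proportional to its spare time. Serving a child late then creates a debt, and serving it early creates a credit. Stretching the optimal schedule by the factor $r$ makes the credits cover the debts.

### A. Reserved delays

To keep the recursion polynomial, we limit how long a child with a large subtree can wait. Order the children $c_1,c_2,\dots$ of each node by nonincreasing subtree size, and give $c_j$ the *reserved delay* $p(c_j)=kj$. There is one exception. If $\tau_0\ge k\log_2n$, we call the deadline *long* and set $p(c_1)=1$.

A *plan with horizon $\tau$* is a $v$-tree in which every node $c\ne v$ has a *delay* $a(c)\in\{1,\dots,p(c)\}$, subject to two conditions:

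1. Siblings that do not use their reserved delays have distinct delays.
2. The delays on every path from $v$ sum to at most $\tau$.

**Lemma IV.1.** *Every plan $S$ rooted at $s_0$ with horizon $\tau_0$ has $L(S)\le(1+\epsilon)D$.*

*Proof:* Rank siblings $1,2,\dots$ in order of delay, with $c_1$ first if the deadline is long. At most $a+a/k$ siblings have delay at most $a$, apart from $c_1$ in the long case. Hence $c$ has rank at most $(1+1/k)a(c)$, plus one if the deadline is long and $c$ is not a first child.

Moving to a child other than the first at least halves the subtree size. In the long case, a path therefore has at most $\log_2n\le\tau_0/k$ such moves. In both cases,
$$L(S)\le(1+2/k)\tau_0=(1+2/k)^2D\le(1+5/k)D\le(1+\epsilon)D.\qquad■$$

### B. Greedy selection followed by an auction

Algorithm 1 maintains a partial plan $P$ and a set $C$ of waiting children. To *commit* a child $c$ with tree $Z$ in iteration $i$ means to give $c$ delay $i$, add $Z$ to $P$, and remove $c$ from $C$. The *gain* of this step is $g(Z\mid P)$, evaluated before $Z$ is added.

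**Algorithm 1** Collect$(v,\tau,g)$

1. **if** $\tau<1$ **then return** $\{v\}$;
2. $P\leftarrow\{v\}$; $C\leftarrow$ the children of $v$;
3. **for** $i=1,\dots,\lfloor\tau\rfloor$ **do**
4. &emsp;commit each $c\in C$ with $p(c)=i$, using the tree Collect$(c,\tau-i,g(\cdot\mid P))$;
5. &emsp;$P_i\leftarrow P$; $(Q_i,q_i)\leftarrow$ Auction$(C,i,\tau,g(\cdot\mid P_i))$;
6. &emsp;**for** each $c\in C$ **do** $Z_c\leftarrow$ Collect$(c,\tau-i,g(\cdot\mid P))$;
7. &emsp;**if** $C\ne\emptyset$ **then** commit a child $c$ maximizing $g(Z_c\mid P)$, using $Z_c$;
8. **return** $P_i\cup Q_i$ for an index $i$ maximizing $g(P_i)+(1-\sigma)q_i$.

We call lines 6–7 *greedy step $i$*. The auction in line 5 proposes a completion of the current plan and does not change $P$ or $C$.

In the auction, a child $c$ has one *item* for each integer delay $a$ with $i\le a\le\min(p(c),\tau)$. The item with delay $p(c)$ is private to $c$. For each $a$, all children with $a<p(c)$ share a single item.

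**Algorithm 2** Auction$(C,i,\tau,g)$

1. $A\leftarrow\emptyset$; all prices are zero and no item is held;
2. **for** each of $\Pi=\lceil2/\sigma^2\rceil$ passes **do**
3. &emsp;**for** each $c\in C$ that held no item at the start of the pass **do**
4. &emsp;&emsp;for each item of $c$, with delay $a$, compute $Z_a\leftarrow$ Collect$(c,\tau-a,g(\cdot\mid A))$ and $w_a\leftarrow g(Z_a\mid A)$;
5. &emsp;&emsp;choose an item maximizing $w_a$ minus its price;
6. &emsp;&emsp;**if** this difference is positive **then** $c$ *bids*: it takes the item with tree $Z_a$ and weight $w_a$, any previous holder is evicted, the price rises by $\sigma w_a$, and $A\leftarrow A\cup Z_a$;
7. among the holdings at the ends of passes, choose one of largest total weight $q$;
8. **return** the union $Q$ of its trees, with the delays of their items, and $q$.

Non-reserved delays of children of $v$ are below $i$ in $P_i$ and at least $i$ in $Q_i$. By induction, Collect$(v,\tau,g)$ returns a plan with horizon $\tau$.

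**Lemma IV.2.** *Collect$(s_0,\tau_0,f)$ takes time $n^{O(k\log k)}$.*

*Proof:* Consider one call at $v$ and a child $c_j$ with reserved delay $p$. This child takes part in at most $p-1$ auctions and greedy steps. It is therefore called at most $1+(p-1)(\Pi p+1)\le\Pi p^2$ times. This number is at most $Kj^2$, where $K=\Pi k^2=k^{O(1)}$, and the child is called at most once if $p=1$.

Since $|T_{c_j}|\le|T_v|/j$, the product of the indices $j$ along any path is at most $n$. For a long deadline, the factor $K$ arises at most $\log_2n$ times along a path. Otherwise, the recursion has depth at most $\tau_0<k\log_2n$. Each node is thus the root of at most $n^2K^{k\log_2n}$ calls. The remaining work in each call is polynomial in $n$ and $k$. ■

### C. Analysis of Algorithm 1

**Definition IV.1.** *A call Collect$(v,\tau,g)$ with $0\le\tau\le\tau_0$ and output $S$ is **good** if every $v$-tree $O$ satisfies*
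$$\lambda\,(\tau-rL(O))_+\;g(O\mid S)\le g(S). \tag{IV.1}$$

The coefficient on the left is at most $\delta$, and $g(O)\le g(S)+g(O\mid S)$. Hence a good call also satisfies
$$\lambda\,(\tau-rL(O))_+\;g(O)\le(1+\delta)\,g(S). \tag{IV.2}$$
We use (IV.1) for trees that are kept, and the weaker (IV.2) for trees that are only evaluated.

**Lemma IV.3.** *Suppose all calls made by Auction$(C,i,\tau,g)$ are good, and let $A$ be its final set of nodes from bids. Then $g(Q)\ge q$ and $g(A)\le2q/\sigma$. Moreover, for any $C'\subseteq C$, any $c$-trees $O_c$, and any distinct integers $a_c\ge i$ $(c\in C')$,*
$$\sum_{c\in C'}\lambda\,(\tau-a_c-rL(O_c))_+\;g(O_c\mid A)\le(1+\delta)(1+3\sigma)\,q.$$

The proof is given in the appendix. We also need the following counting bound.

**Lemma IV.4.** *For every integer $b\ge1$, $\sum_{t\ge1}(b-rt)_+\le b(b-1)/(2r)$.*

*Proof:* Let $N\le b-1$ be the number of positive terms. Multiplying the sum by $r$ gives $Nbr-N(N+1)r^2/2$. Maximizing this quadratic over $r$ bounds it by $Nb^2/(2(N+1))\le b(b-1)/2$. ■

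We now prove the central statement of this section.

**Proposition IV.1.** *Every call of Algorithm 1 with $0\le\tau\le\tau_0$ is good.*

*Proof:* We use induction on $|T_v|$. Fix a $v$-tree $O$ and put $x=\tau-rL(O)$. We may assume $x>0$. If $\tau<1$, then $O=\{v\}$ and (IV.1) is trivial. Otherwise, put
$$\alpha=\lambda x\le\delta,\qquad Y=\lfloor\theta x\rfloor,\qquad i=Y+1.$$
Since $\theta x\le\tau/2<\lfloor\tau\rfloor$, iteration $i$ is executed. Let $A_i$ be the final set of nodes from bids in its auction, and let $B=P_i\cup A_i$. We first show that
$$\alpha\,g(O\mid B)\le g(P_i)+(1-2\sigma)q_i. \tag{IV.3}$$

Fix an optimal ranking of $O$, and identify each child of $v$ in $O$ with its rank $t$. Let $O_t$ be the part of $O$ rooted at that child, so that $L(O_t)\le L(O)-t$. Define
$$R_t=\alpha\,g(O_t\mid B),\qquad \varphi(t,a)=1+\frac{rt-a}{x}.$$
Then $\alpha\,g(O\mid B)\le\sum_tR_t$, and $\lambda(\tau-a-rL(O_t))\ge\alpha\,\varphi(t,a)$ for every $a$.

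**Step 1: Three bounds on the gains.** Call child $t$ *early* if it belongs to $P_i$, and *late* otherwise. List the late children as $t_1<t_2<\cdots$.

(a) If $t$ is early and has delay $a$, its gain is at least $R_t\,\varphi(t,a)$. This follows from (IV.1), because the plan just after its commitment is contained in $B$.

(b) For $1\le a\le Y$, let $\gamma_a$ be the gain of greedy step $a$, or zero if no child is waiting. Let $G_a$ be the largest $R_t$ among the children of $O$ waiting at the start of that step, or zero if there is none. Define $G_0$ in the same way using all children of $v$ in $O$. Then $G_0\ge G_1\ge\dots\ge G_Y\ge0$. Since $\varphi(t,a)\ge1-\theta$ for $a\le Y$, inequality (IV.2) gives
$$\gamma_a\ge\eta\,G_a,\qquad\text{where }\eta=1-\theta-\delta.$$

(c) Apply Lemma IV.3 to the late children, assigning $Y+j$ to $t_j$. Since $\delta\le\sigma$,
$$(1-2\sigma)q_i\ge(1-6\sigma)\sum_jR_{t_j}\,\varphi(t_j,Y+j)_+.$$
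As $\sigma\le1/42$, we have $(1-6\sigma)(1+z)_+\ge1-(7\sigma-z)_+$ for every real $z$, as is seen by separating $z\ge7\sigma$ from $z<7\sigma$. Using $7\sigma=\theta^2$, we obtain
$$(1-2\sigma)q_i\ge\sum_jR_{t_j}\Big(1-\frac{(Y+j+\theta^2x-rt_j)_+}{x}\Big).$$

**Step 2: Debts and credits.** Give each child $t$ a *debt* $d_t$ and an index $m(t)$ as follows.

- An early child with delay $a$ has $d_t=(a-rt)_+$ and $m(t)=a-1$.
- The late child $t_j$ has $d_{t_j}=(Y+j+\theta^2x-rt_j)_+$ and $m(t_j)=Y$.

In both cases $R_t\le G_{m(t)}$. By (a) and (c), the contribution of child $t$ to the right side of (IV.3) is at least $R_t-G_{m(t)}d_t/x$.

Give each greedy step $a\le Y$ a *credit* $E_a$. If the step commits child $t$ of $O$, set
$$E_a=\eta x\,\frac{(rt-a)_+}{x+(rt-a)_+}.$$
When $rt\ge a$, bounds (a) and (b) give
$$\gamma_a-R_t\ge\gamma_a\big(1-1/\varphi(t,a)\big)\ge G_aE_a/x.$$
If the step commits no child of $O$, set $E_a=\eta x$, so that $\gamma_a\ge G_aE_a/x$. Summing all contributions,
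$$g(P_i)+(1-2\sigma)q_i-\sum_tR_t\ \ge\ \frac1x\Big(\sum_{a=1}^YG_aE_a-\sum_tG_{m(t)}d_t\Big).$$
The sequence $G_m$ is nonnegative and nonincreasing. By summation by parts, (IV.3) follows once we prove
$$\sum_{a=1}^mE_a\ \ge\sum_{t:\,m(t)\le m}d_t\qquad(m=0,\dots,Y). \tag{IV.4}$$

**Step 3: The credits cover the debts.** Fix $m$. If $m<Y$, set $J=0$. If $m=Y$, let $J$ be the number of late children with positive debt. These are $t_1,\dots,t_J$, because $rt_j-j$ increases with $j$. Put
$$b=m+J+1,\qquad u_t=(b-rt)_+,\qquad \mu=\frac{\eta x}{x+b}.$$
We bound the terms of (IV.4) in three groups.

*Greedy steps $a\le m$.* Suppose the step commits child $t$ of $O$. If $rt\ge a$, then $d_t=0$. Replacing $rt$ by $\min(rt,b)$ in the definition of $E_a$ gives $E_a\ge\mu(b-a-u_t)$. If $rt<a$, then $E_a-d_t=b-a-u_t$. In either case,
$$E_a-d_t\ge\mu(b-a)-u_t.$$
If the step commits no child of $O$, then $E_a\ge\mu(b-a)$.

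*Other early children with $m(t)\le m$.* Their delays are at most $m+1\le b$, so $-d_t\ge-u_t$.

*Late children $t_j$ with $j\le J$.* Here $m=Y$, and
$$-d_{t_j}\ge b-(m+j)-u_{t_j}-\theta^2x.$$

Each child occurs at most once in these bounds, and $\sum_{a=1}^{b-1}(b-a)=b(b-1)/2$. By Lemma IV.4, the left side of (IV.4) minus the right side is at least
$$\frac{b(b-1)}2\Big(1-\frac1r\Big)-(1-\mu)\,m\,(b-1)-\theta^2xJ.$$

The first term equals $4\theta\,b(b-1)$. For the second, we use $1-\mu\le\theta+\delta+b/x$ and $m\le\min(b,\theta x)$ to get $(1-\mu)m\le3\theta b$. For the third, $J>0$ implies $b>Y+1>\theta x$, so $\theta^2xJ\le\theta\,b(b-1)$. The expression is therefore nonnegative. This proves (IV.4), and hence (IV.3).

**Step 4: The returned plan.** The algorithm does not know $x$, so it may return $S=P_{i^*}\cup Q_{i^*}$ with $i^*\ne i$. Lemma IV.3 and line 8 give
$$g(S)\ge g(P_{i^*})+q_{i^*},\qquad g(P_i)+(1-\sigma)q_i\le g(P_{i^*})+(1-\sigma)q_{i^*}.$$
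If $i\le i^*$, then $g(P_i\mid S)=0$. Otherwise, $g(P_i\mid S)\le g(P_i)-g(P_{i^*})\le q_{i^*}$. Applying (III.1) twice, followed by Lemma IV.3 and (IV.3), we obtain
$$\begin{aligned}
\alpha\,g(O\mid S)&\le\alpha\,g(P_i\mid S)+\alpha\,g(A_i\mid P_i)+\alpha\,g(O\mid B)\\
&\le\delta q_{i^*}+\frac{2\delta}{\sigma}q_i+g(P_i)+(1-2\sigma)q_i\\
&\le\sigma q_{i^*}+g(P_i)+(1-\sigma)q_i\\
&\le g(P_{i^*})+q_{i^*}\ \le\ g(S).\qquad■
\end{aligned}$$

**Proposition IV.2.** *For $\epsilon\in(0,1]$, Collect$(s_0,\tau_0,f)$ runs in time $n^{O(\epsilon^{-1}\log(2/\epsilon))}$ and returns a set $S$ with*
$$L(S)\le(1+\epsilon)D,\qquad f(S)\ge\frac{\delta}{(1+\delta)(k+2)}\,OPT(D)=\Omega(\epsilon^5)\,OPT(D).$$

*Proof:* Lemmas IV.1 and IV.2 give the delay and the running time. An optimal tree $O$ has $\tau_0-rL(O)\ge D/k=\tau_0/(k+2)$. Apply (IV.2), and note that $\delta=\theta^4/98=\Omega(\epsilon^4)$. ■

*Remark:* If the deadline must not be violated, run the algorithm with $D_0=\lfloor D/(1+\epsilon)\rfloor$, or return $\{s_0\}$ if $D_0=0$. The output meets deadline $D$ and has utility $\Omega(\epsilon^5)\,OPT(D_0)$. This has the same form as Proposition V.4 of [1], with both network-dependent factors replaced by constants.

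### D. Reaching a utility quota

**Corollary IV.1.** *(1) For $\zeta\in(0,1/2]$, a set with utility at least $(1-\zeta)OPT(D)$ and delay $O(D\log(1/\zeta))$ can be found in time polynomial in $n$ and $\log(1/\zeta)$.*

*(2) If $f$ is integer-valued and $U$ is an integer with $2\le U\le f(V_T)$, then $\min\{L(S):f(S)\ge U\}$ can be approximated within $O(\log U)$ in polynomial time. No $o(\log U)$ ratio is possible in polynomial time unless P = NP.*

*Proof:* For $s_0$-trees we have $L(S\cup S')\le L(S)+L(S')$. Indeed, keep the times in $S$, and add $L(S)$ to the times of the nodes in $S'\setminus S$.

Apply Proposition IV.2 with $\epsilon=1$ repeatedly to $f(\cdot\mid S)$, where $S$ is the union of the previous outputs. Each round adds at most $2D$ to the delay and closes a constant fraction of any remaining gap to $OPT(D)$. This proves (1).

For (2), first test whether $\{s_0\}$ meets the quota. If it does not, apply (1) to $\min(f,U)$ with $\zeta=1/(2U)$ for every $D<n$. Return the output for the smallest $D$ at which the quota is met. By integrality, this happens no later than the optimal $D$.

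On a star with a coverage utility, the problem is Set Cover with $U$ elements. Approximating it within $(1-\xi)\ln U$ is NP-hard for every fixed $\xi>0$ [19]. ■

## V. Limits of Deadline Slack

In this section, we show that the guaranteed fraction must vanish with the slack. We build a tree in which a good solution is hidden from the oracle. The layers of the tree use different time scales. The hidden solution fits all of these scales, whereas a solution that cannot see it loses a factor proportional to the number of layers.

### A. A hard instance

Fix integers $h\ge1$ and $M\ge2$, and let $D=Mh(h+3)$. The tree consists of *hubs* and paths. Each hub $v$ has a layer $j\in\{0,\dots,h\}$ and a budget $b_v$. The sink is a hub of layer $h$ with budget 0.

- A hub $v$ of layer $j\ge1$ has $2M^2$ children of each *type* $t\ge1$ with $b_v+Mt\le D$. They are hubs of layer $j-1$ with budget $b_v+Mt$.
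- A hub $v$ of layer 0 starts a path with $D-b_v$ links. The last node of this path, possibly $v$ itself, is its *sensor*.

The tree has $n=(hM)^{O(h)}$ nodes. For each hub and type, split the $2M^2$ children into $M$ blocks of size $2M$. Independently *mark* one uniformly random child in each block.

Put $\kappa=1/h$ and $\psi(y)=1-(1-y/2)_+^2$. For $p\in[0,1]$ and $w\ge0$, define
$$H(p,w)=1-s_+\big(s-(p-\kappa)_+\big)_+,\qquad s=1-\frac{w+\min(p,\kappa)}2.$$

**Lemma V.1.** *The function $H$ takes values in $[0,1]$ and is nondecreasing. Its increments in either variable are nonincreasing in both variables. Moreover, $H(p,w)=\psi(p+w)$ whenever $p\le\kappa$ or $p+w\ge2$, and $H(p,0)\ge(1-\kappa/2)p$.*

The proof is given in the appendix.

We define two set functions at each hub. At layer 0, both $f_v(S)$ and $\bar f_v(S)$ indicate whether $S$ contains the sensor of $v$. At layer $j\ge1$, let $\omega_{j,t}=(e^{1/j}-1)e^{-t/j}$, which sums to one over $t\ge1$, and set
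$$f_v=\sum_t\omega_{j,t}\,H\Big(\frac1M\sum_{\substack{c\text{ of type }t\\\text{marked}}}f_c,\ \frac1M\sum_{\substack{c\text{ of type }t\\\text{unmarked}}}f_c\Big),\qquad
\bar f_v=\sum_t\omega_{j,t}\,\psi\Big(\frac1M\sum_{c\text{ of type }t}\bar f_c\Big).$$
The sums range over the types and children present at $v$. Let $f=f_{s_0}$ and $\bar f=\bar f_{s_0}$. The function $\bar f$ does not depend on the marks.

Both functions are normalized and monotone, with values in $[0,1]$. The function $f$ is also submodular, by induction on the layer. Adding a node to $S$ raises at most one argument of one copy of $H$ in $f_v$, by an amount that is nonincreasing in $S$. By Lemma V.1, the resulting increment of $H$ is also nonincreasing in $S$.

### B. Analysis of the instance

**Lemma V.2.** *For every choice of the marks, $f$ has $OPT(D)\ge1/4$.*

*Proof:* Starting from the sink, include all marked children of every included hub, and the whole path below each included hub of layer 0. Give the marked children of type $t$ the ranks $(t-1)M+1,\dots,tM$, and give path nodes rank 1. Every included hub $v$ has time at most $b_v$, so the resulting tree $O$ has $L(O)\le D$.

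Let $t_1,\dots,t_h$ be independent, with $\Pr[t_j=t]=\omega_{j,t}$. Applying $H(p,0)\ge(1-\kappa/2)p$ at each layer gives
$$f(O)\ge\Big(1-\frac1{2h}\Big)^h\Pr\Big[\sum_jt_j\le h(h+3)\Big].$$
The first factor is at least $1/2$. Since $\mathbb E\,t_j=1/(1-e^{-1/j})\le j+1$, the sum has mean at most $h(h+3)/2$. By Markov's inequality, the second factor is also at least $1/2$. ■

**Lemma V.3.** *For $\epsilon\ge0$, every $s_0$-tree $S$ with $L(S)\le(1+\epsilon)D$ satisfies*
$$\bar f(S)\le\frac{4e^2}{h+1}\,e^{\epsilon(h+2)}.$$

*Proof:* Fix an optimal ranking of $S$. For a hub $v\in S$, let $z_v=(\epsilon D+b_v-\mathrm{time}(v))/M$. We claim that if $v$ has layer $j$, then
$$\bar f_v(S)^{\,j+1}\le C_j\,e^{z_v},\qquad C_j=\frac{(4e)^j}{(j+1)!}. \tag{V.1}$$

At layer 0, the sensor can belong to $S$ only if $\mathrm{time}(v)+D-b_v\le(1+\epsilon)D$. This means $z_v\ge0$, so the claim holds.

Now let $j\ge1$. Children outside $S$ contribute zero. A child $c\in S$ of type $t$ and rank $a$ has $z_c=z_v+t-a/M$. By induction,
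$$\omega_{j,t}\,\bar f_c(S)\le(e^{1/j}-1)\,(C_{j-1}e^{z_v})^{1/j}\,e^{-a/(jM)}.$$
The ranks are distinct, $\sum_{a\ge1}e^{-a/(jM)}\le jM$, and $j(e^{1/j}-1)\le e^{1/j}$. Therefore
$$y:=\frac1M\sum_t\sum_{c\text{ of type }t}\omega_{j,t}\,\bar f_c(S)\le(e\,C_{j-1}e^{z_v})^{1/j}.$$

Since $\psi$ is concave and $\psi(0)=0$, we have $\bar f_v(S)\le\psi(y)$. Also $\psi(y)\le y/(1+y/4)$ and $(1+y/4)^{j+1}\ge(j+1)y/4$. It follows that $\psi(y)^{j+1}\le4y^j/(j+1)\le C_je^{z_v}$, which proves (V.1).

At the sink, $z_{s_0}=\epsilon h(h+3)\le\epsilon(h+1)(h+2)$. The lemma now follows from $(h+1)!\ge((h+1)/e)^{h+1}$. ■

**Proposition V.1.** *Suppose a possibly randomized algorithm makes at most $N$ value queries and always returns a set of delay at most $(1+\epsilon)D$. Its expected utility on the random instance $f$ is at most*
$$\frac{4e^2}{h+1}\,e^{\epsilon(h+2)}+(N+1)\,n\,e^{2-M/h}.$$

*Proof:* Fix a set $S$, a hub $v$ and a type $t$. Let $y$ be the sum of $\bar f_c(S)/M$ over the children of $v$ of that type, and let $p$ be the same sum over the marked ones. Call $(v,t)$ *bad* if $y<2$ and $p>\kappa$.

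When $y<2$, the quantity $Mp$ is a sum of independent $[0,1]$ variables with total mean $y/2<1$. Hence $\mathbb E\,e^{Mp}\le e^{e-1}$, and the pair is bad with probability at most $e^{2-M/h}$.

If no pair is bad, Lemma V.1 and induction on the layer give $f(S)=\bar f(S)$. There are at most $n$ pairs, so $\Pr[f(S)\ne\bar f(S)]\le ne^{2-M/h}$.

Fix the random bits of the algorithm and answer its queries by $\bar f$. Its queries and output are then independent of the marks. Except with probability $(N+1)ne^{2-M/h}$, the functions $f$ and $\bar f$ agree on all these sets. In that event the algorithm behaves identically on $f$, and Lemma V.3 bounds its utility. Otherwise, its utility is at most 1. ■

**Corollary V.1.** *There is an absolute constant $c>0$ such that the following holds for every fixed $\epsilon\in(0,1]$. No algorithm for Problem 1 with at most $\exp(n^{c\epsilon})$ queries can guarantee an expected fraction better than $O(\epsilon)$. For $\epsilon=0$, no algorithm with polynomially many queries can guarantee a fraction better than $O(\log\log n/\log n)$.*

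*Proof:* For $\epsilon>0$, take $h=\lfloor1/\epsilon\rfloor$ and let $M$ grow. The first term in Proposition V.1 is at most $4e^5\epsilon$. Since $n=M^{O(h)}$, the second term tends to zero for a suitable $c$.

For $\epsilon=0$, take $M=h^4$ and let $h$ grow. Then $\log n=O(h\log h)$, so the second term is negligible, and the first is $O(1/h)=O(\log\log n/\log n)$.

In both cases, compare with Lemma V.2. ■

### C. Discussion

Under the clique interference model of [1], the delay of a subtree is its number of links. Zheng and Shroff conjectured that the 1-hop problem is the harder of the two. Once constant slack is allowed, the comparison goes the other way.

Indeed, suppose the clique problem had a polynomial-time algorithm with constant stretch and a constant utility fraction. After rounding edge costs to polynomially bounded integers and subdividing edges, repeating this algorithm would give an $O(\log g)$ approximation for group Steiner tree on trees with $g$ groups. Halperin and Krauthgamer [11] exclude a ratio of $O(\log^{2-\xi}g)$ for every fixed $\xi>0$, unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$.

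The difference lies in how the slack is used. Extra link budget is shared by the whole tree, while extra time is available in all branches at once.

## VI. Conclusion

For submodular aggregation on a routing tree, every fixed relative extension of the deadline makes a constant fraction of the optimal utility achievable in polynomial time. In the value oracle model, no constant fraction is achievable with polynomially many queries at the deadline itself. The best fraction for slack $\epsilon$ lies between $\Omega(\epsilon^5)$ and $O(\epsilon)$. It remains open to determine its exponent, and to obtain a running time polynomial in both $n$ and $1/\epsilon$.

## VII. Appendix

### A. Proof of Lemma IV.3

The weight of a bid is its marginal value with respect to all earlier bids. By submodularity, the union of any collection of bids has value at least their total weight. In particular, $g(Q)\ge q$. The total weight of all bids is exactly $g(A)$.

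An item with a positive price always has a holder. If that holder bid with weight $w$ at price $\pi$, then $\pi<w$, and the current price is $\pi+\sigma w\le(1+\sigma)w$. The final prices sum to $\sigma g(A)$. Hence $\sigma g(A)\le(1+\sigma)q$, which gives $g(A)\le2q/\sigma$.

Since there are at least $2/\sigma^2$ passes, some pass has bids of total weight at most $\sigma q$. Fix such a pass. For each $c\in C$, choose one *turn*, meaning one execution of lines 4–6:

- If $c$ holds an item at the start of the pass, choose the turn in which it acquired that holding.
- Otherwise, choose its turn in this pass.

Let $u_c$ be the positive part of the maximum difference in line 5 at the chosen turn.

For a child of the first kind, $u_c$ plus the price of its item at the start of the pass equals $1+\sigma$ times its weight. For a child of the second kind, $u_c$ is at most the weight of its bid in this pass, and is zero if it does not bid. During the pass, the prices rise by at most $\sigma^2q$ in total. Writing $\pi_y$ for the price of item $y$ at the end of the pass, we obtain
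$$\sum_cu_c+\sum_y\pi_y\le(1+\sigma)q+\sigma q+\sigma^2q\le(1+3\sigma)q. \tag{VII.1}$$

In the claimed inequality, children with $a_c>\tau$ contribute zero. Assign every other child $c\in C'$ its item $y(c)$ with delay $a=\min(a_c,p(c))$. These items are distinct.

Prices never decrease, so the value $w_a$ computed at the chosen turn of $c$ is at most $u_c+\pi_{y(c)}$. The set of bids at that turn is contained in the final set $A$, and $a\le a_c$. By (IV.2),
$$\lambda(\tau-a_c-rL(O_c))_+\,g(O_c\mid A)\le(1+\delta)w_a\le(1+\delta)(u_c+\pi_{y(c)}).$$
Summing over $c$ and applying (VII.1) completes the proof. ■

### B. Proof of Lemma V.1

For $p\le\kappa$, we have $H=1-s_+^2=\psi(p+w)$. The set on which $H=1$ is $\{s\le(p-\kappa)_+\}$. It is closed under increasing $p$ or $w$, and it contains every point with $p+w\ge2$. At such points $\psi(p+w)=1$ as well.

Outside this set, direct differentiation gives
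$$\partial_pH=1-\frac{w+\min(p,\kappa)}2,\qquad \partial_wH=1-\frac{p+w}2.$$
Both derivatives are positive there and nonincreasing in each variable. They are zero in the interior of the set where $H=1$. Since $H$ is continuous and piecewise polynomial, integration proves monotonicity and the claim about increments. As $H(0,0)=0$, the values lie in $[0,1]$.

Finally, $\partial_pH(p,0)\ge1-\kappa/2$ as long as $H(p,0)<1$. Hence $H(p,0)\ge(1-\kappa/2)p$ on $[0,1]$. ■

## References

[1] Z. Zheng and N. B. Shroff. Submodular Utility Maximization for Deadline Constrained Data Collection in Sensor Networks. *IEEE Transactions on Automatic Control*, 2014.

[2] S. Hariharan and N. B. Shroff. Maximizing Aggregated Revenue in Sensor Networks under Deadline Constraints. In *Proc. of IEEE CDC*, 2009.

[3] B. Alinia, M. H. Hajiesmaili, A. Khonsari, and N. Crespi. Maximum-Quality Tree Construction for Deadline-Constrained Aggregation in WSNs. *IEEE Sensors Journal*, 17(12), 2017.

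[4] P. J. Slater, E. J. Cockayne, and S. T. Hedetniemi. Information Dissemination in Trees. *SIAM Journal on Computing*, 10(4), 1981.

[5] R. Ravi. Rapid Rumor Ramification: Approximating the Minimum Broadcast Time. In *Proc. of FOCS*, 1994.

[6] D. Hathcock, G. Kortsarz, and R. Ravi. The Telephone $k$-Multicast Problem. arXiv:2410.01048, 2024.

[7] C. Chekuri, G. Even, and G. Kortsarz. A Greedy Approximation Algorithm for the Group Steiner Problem. *Discrete Applied Mathematics*, 154(1), 2006.

[8] G. Calinescu and A. Zelikovsky. The Polymatroid Steiner Problems. *Journal of Combinatorial Optimization*, 9(3), 2005.

[9] C. Chekuri and M. Pál. A Recursive Greedy Algorithm for Walks in Directed Graphs. In *Proc. of FOCS*, 2005.

[10] A. Belgi and Z. Nutov. Group Steiner Tree and Directed Submodular Orienteering. arXiv:2612.31745, 2026.

[11] E. Halperin and R. Krauthgamer. Polylogarithmic Inapproximability. In *Proc. of STOC*, 2003.

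[12] X. Guo, G. Kortsarz, B. Laekhanukit, S. Li, D. Vaz, and J. Xian. On Approximating Degree-Bounded Network Design Problems. arXiv:1907.11404.

[13] G. Demange, D. Gale, and M. Sotomayor. Multi-Item Auctions. *Journal of Political Economy*, 94(4), 1986.

[14] S. Assadi, S. C. Liu, and R. E. Tarjan. An Auction Algorithm for Bipartite Matching in Streaming and Massively Parallel Computation Models. In *Proc. of SOSA*, 2021.

[15] D. W. Zheng and M. Henzinger. Multiplicative Auction Algorithm for Approximate Maximum Weight Bipartite Matching. In *Proc. of IPCO*, 2023.

[16] D. D. Sleator and R. E. Tarjan. A Data Structure for Dynamic Trees. *Journal of Computer and System Sciences*, 26(3), 1983.

[17] G. L. Nemhauser and L. A. Wolsey. Best Algorithms for Approximating the Maximum of a Submodular Set Function. *Mathematics of Operations Research*, 3(3), 1978.

[18] V. Mirrokni, M. Schapira, and J. Vondrák. Tight Information-Theoretic Lower Bounds for Welfare Maximization in Combinatorial Auctions. In *Proc. of ACM EC*, 2008.

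[19] I. Dinur and D. Steurer. Analytical Approach to Parallel Repetition. In *Proc. of STOC*, 2014.
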